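# VECTOR EQUILIBRIUM PROBLEMS WITH MOVING CONES: A SHARP HALF-SPACE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ansari's existence theorem for the vector equilibrium problem $g+h$ with moving cones $C(x)$ requires $g$ to be monotone with respect to $C(z)\cap C(x)$ and convex with respect to the intersection of all the cones. We study how far these two requirements can be relaxed, for data with values in a separable Banach space which are continuous on segments in the first variable. Fix a family of cones having a smallest member with nonempty interior. We prove that $C(z)\cap C(x)$ can be replaced by the union, or by the sum, in all $n$-dimensional problems ordered by this family if and only if every $n$ of its cones lie in a common half-space. When they do not, we construct a vector variational inequality without solutions on the $n$-dimensional ball. Convexity of $g(z,\cdot)$ with respect to $C(z)$ alone suffices under the same half-space condition. With the original monotonicity, it also suffices for uniformly pointed cones in any dimension. For $n\ge2$ it does not suffice in general, even if every $n-1$ cones lie in a half-space.

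**KEY WORDS.** Vector Equilibrium Problems, Vector Variational Inequalities, Moving Cones, Monotonicity, Hemicontinuity, Helly-type Conditions.

**AMS classification.** 49J, 90C, 47H

## 1. INTRODUCTION

Let $K$ be a nonempty convex subset of a Hausdorff topological vector space $X$, and let $Y\neq\{0\}$ be a separable real Banach space. To each $x\in K$ we attach a closed, pointed, convex cone $C(x)\subset Y$ with nonempty interior. Given $g,h:K\times K\to Y$, put $f=g+h$. The *Vector Equilibrium Problem* (for short, VEP) asks for $y\in K$ such that

$$f(y,x)\notin\operatorname{int}C(y),\qquad\forall x\in K. \tag{1.1}$$

We keep the signs of [1], so the scalar inequality $f(y,x)\ge0$ corresponds to $C(y)=\mathbb R_-$. Two special cases will concern us.

(i) Let $T,A:K\to L(X,Y)$. The choice $g(z,x)=\langle T(z),x-z\rangle$, $h(z,x)=-\langle A(z),x-z\rangle$ gives the *Strongly Nonlinear Vector Variational Inequality* (for short, SNVVI).

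(ii) If moreover $A=0$, we obtain the *Vector Variational Inequality* (for short, VVI):

$$\langle T(y),x-y\rangle\notin\operatorname{int}C(y),\qquad\forall x\in K. \tag{1.2}$$

Ansari [1, Theorem 2] proved for (1.1) a counterpart of the scalar theorem of Blum and Oettli [5]. Besides continuity and coercivity, he makes two assumptions which link the cones at different points. First, $g(z,\cdot)$ and $h(z,\cdot)$ are $P$-functions (Definition 1 below), where $P=\bigcap_{x\in K}C(x)$ has nonempty interior. Second, $g$ satisfies the strongest of the following three conditions, each understood for all $x,z\in K$:

$$
\begin{aligned}
(\mathrm M_\cap)\qquad &g(z,x)+g(x,z)\in C(z)\cap C(x),\\
(\mathrm M_\cup)\qquad &g(z,x)+g(x,z)\in C(z)\cup C(x),\\
(\mathrm M_+)\qquad &g(z,x)+g(x,z)\in C(z)+C(x).
\end{aligned}
$$

For a fixed cone these three conditions coincide, and $P=C(z)$. So it is natural to ask whether the weaker forms of monotonicity are enough, and whether $P$ can be replaced by $C(z)$.

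Each change, made alone, destroys the theorem already for $X=Y=\mathbb R^2$. The additional condition which restores it depends on the dimension. Under the continuity and coercivity assumptions of Sect. 2, we prove the following.

(a) If $\dim K=n<\infty$ and, locally, every $n$ of the cones lie in a half-space, then $(\mathrm M_+)$ and convexity with respect to $C(z)$ give a solution (Theorem 1).

(b) For *any* $n$ cones which contain a cone $P$ with nonempty interior and lie in no half-space, there is a VVI on the $n$-dimensional ball, ordered by these cones and $P$, which satisfies $(\mathrm M_\cup)$ and has no solution (Theorem 3). Together with (a), this gives a necessary and sufficient condition (Corollary 1).

(c) Under $(\mathrm M_\cap)$, the cone $P$ can be replaced by $C(z)$ in every dimension if the cones are uniformly pointed (Theorem 2). For cones which are merely pointed this fails in each dimension $n\ge2$, even when every $n-1$ of them lie in a half-space (Theorem 4).

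Chen [7] studied (1.2) for operators which are monotone with respect to $P$. Later work on moving cones, such as [2, 3], replaces monotonicity by pseudomonotonicity or quasimonotonicity. Sums of two bifunctions are treated for a fixed cone in [11]. We know of no earlier study of $(\mathrm M_\cup)$ or $(\mathrm M_+)$.

Our existence proofs use Minty's device [12] and Browder's partition of unity argument [6]. Counting the sets which meet at a fixed point is familiar from Greenberg's dimension bound for voting equilibria [8]. Here that count alone would require $n+2$ cones. We reach $n$ by a category argument of the kind used for separately continuous functions [9, 10].

Sect. 2 contains the assumptions and two known tools. The existence theorems are proved in Sect. 3 and the examples are constructed in Sect. 4. In Sect. 5 we combine them.

## 2. PRELIMINARIES

For a cone $Q\subset Y$ we write $Q^*=\{\xi\in Y^*:\xi\ge0\text{ on }Q\}$. A nonzero $\xi\in Q^*$ is positive on $\operatorname{int}Q$. A *half-space* is a set $\{\xi\ge0\}$ with $\xi\in Y^*\setminus\{0\}$. The Euclidean norm is $|\cdot|$. Neighbourhoods of points of $K$ are taken relative to $K$.

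**Definition 1** [1]. Let $Q$ be a closed convex cone. A map $q:K\to Y$ is a *$Q$-function* iff
$$q(\alpha x+(1-\alpha)z)-\alpha q(x)-(1-\alpha)q(z)\in Q,\qquad\forall x,z\in K,\ \forall\alpha\in\,]0,1[.$$
Equivalently, $\xi\circ q$ is concave for each $\xi\in Q^*$.

**Definition 2.** A map on $K$ is *hemicontinuous* iff its restriction to every segment of $K$ is continuous.

**Definition 3.** A family of cones has *property* $(\mathrm H_k)$ iff any $k$ of its members, not necessarily distinct, lie in a common half-space.

**Definition 4.** The cones $C(z)$ are *uniformly pointed* iff there are $\kappa\in\,]0,1]$ and functionals $\zeta_z\in Y^*$ of norm one such that $\zeta_z(c)\ge\kappa\|c\|$ for all $z\in K$ and $c\in C(z)$.

No continuity of $z\mapsto\zeta_z$ is required. If $\dim Y<\infty$, every finite family of closed, pointed, convex cones is uniformly pointed.

We shall use the following assumptions.

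$1^\circ$ Each $C(x)$ is a closed, pointed, convex cone with nonempty interior.

$2^\circ$ The set $\{(x,u):u\in\operatorname{int}C(x)\}$ is open in $K\times Y$. (This is the assumption made in [1] on $W(x)=Y\setminus\operatorname{int}C(x)$.)

$3^\circ$ For all $x,z\in K$: $g(x,x)=0$, $g(\cdot,x)$ is hemicontinuous, and $g(z,\cdot)$ is a continuous $C(z)$-function.

$4^\circ$ For all $x,z\in K$: $h(x,x)=0$, $h(\cdot,x)$ is continuous, and $h(z,\cdot)$ is a $C(z)$-function.

$5^\circ$ There is a nonempty compact convex set $D\subset K$ such that each $z\in K\setminus D$ admits $\tilde x\in D$ with $f(z,\tilde x)\in\operatorname{int}C(z)$.

**Remark 1.** For the SNVVI we have $g(z,x)+g(x,z)=\langle T(z)-T(x),x-z\rangle$, and our monotonicity conditions refer to this vector. Definition 4 of [1] is printed with the opposite sign. The present sign is the one needed there to deduce Theorem 3 from Theorem 2.

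The first lemma is Browder's argument [6], in the form we need.

**Lemma 1.** Assume $3^\circ$ and $4^\circ$. Let $L\subset K$ be nonempty, compact and convex, let the open sets $U_1,\dots,U_N$ cover $L$, and let $w_1,\dots,w_N\in L$. Then there is $z\in L$ for which no $\xi\in C(z)^*$ satisfies
$$\xi(f(z,w_i))>0\quad\text{for all }i\text{ with }z\in U_i .$$

**Proof.** Take a partition of unity $(\lambda_i)$ on $L$ subordinate to $(U_i)$. Brouwer's theorem, applied on $\operatorname{conv}\{w_1,\dots,w_N\}$, gives a point $z=\sum_i\lambda_i(z)w_i$. For $\xi\in C(z)^*$, concavity yields $0=\xi(f(z,z))\ge\sum_i\lambda_i(z)\,\xi(f(z,w_i))$. □

**Lemma 2** [9]. A real function on an open set $O\subset\mathbb R^n$ which is continuous in each variable separately is quasi-continuous. In particular, if it is at most $\varepsilon$ on a dense subset of $O$, then it is at most $\varepsilon$ on $O$.

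## 3. EXISTENCE RESULTS

We begin with the finite-dimensional theorem.

**Theorem 1.** Let $K$ have finite dimension $n\ge1$. Assume $1^\circ$–$5^\circ$ and $(\mathrm M_+)$. Assume also that each point of $K$ has a neighbourhood $V$ such that $\{C(x):x\in V\}$ has property $(\mathrm H_n)$. Then (1.1) has a solution in $D$.

The proof rests on two lemmas. For the first, fix $x,y\in K$, write $y_t=y+t(x-y)$, and for $0<t<s\le1$ put
$$a_s=\frac{g(y,y_s)}{s},\qquad a_{s,t}=\frac{g(y_t,y_s)}{s-t},\qquad b_t=-\frac{g(y_t,y)}{t},$$
$$r_t(z)=-\frac{g(y_t,z)}{t}+h(z,x)+\frac{1-t}{t}\,h(z,y).$$
Since $y_t=(1-t/s)y+(t/s)y_s$, assumption $3^\circ$ gives

$$b_t-a_{s,t}\in C(y_t),\qquad \lim_{t\downarrow0}a_{s,t}=a_s. \tag{3.1}$$

The map $r_t$ is continuous, and $r_t(y)=b_t+h(y,x)$. By $4^\circ$,

$$\frac{f(z,y_t)}{t}\in r_t(z)+\frac{g(z,y_t)+g(y_t,z)}{t}+C(z),\qquad\forall z\in K. \tag{3.2}$$

**Lemma 3.** Assume $1^\circ$–$4^\circ$ and $(\mathrm M_+)$, and let $f(y,x)\in\operatorname{int}C(y)$. For every sufficiently small $t>0$ there is a neighbourhood $U$ of $y$ such that
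$$f(z,y_t)\in C(z)+\operatorname{int}C(y_t),\qquad\forall z\in U.$$

**Proof.** As $t\downarrow0$, the vector $a_{1,t}+h(y,x)$ tends to $f(y,x)$. By $2^\circ$ it lies in $\operatorname{int}C(y_t)$ for small $t$. For such $t$, (3.1) gives $r_t(y)\in\operatorname{int}C(y_t)$. Hence $r_t(z)\in\operatorname{int}C(y_t)$ for $z$ near $y$. Now use (3.2) and $(\mathrm M_+)$. □

The second lemma adapts to convex bodies, boundary included, the classical fact that the discontinuity set of a separately continuous function has meagre projections [10].

**Lemma 4.** Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, let $u_1,u_2,\ldots:K\to Y$ be hemicontinuous, and let $\delta>0$. There is $b\in\mathbb R^n$ such that every $u_j$ is continuous at every point of $K$ lying on an edge of the cubical grid with vertex set $b+\delta\mathbb Z^n$.

**Proof.** The case $n=1$ is trivial, so let $n\ge2$. Fix $u=u_j$. Let $\Pi$ be the projection which deletes the last coordinate, and put $G=\operatorname{int}\Pi(K)$. For $v\in G$ we have $K\cap\Pi^{-1}(v)=\{v\}\times[\alpha(v),\beta(v)]$, where $\alpha<\beta$ are continuous on $G$. Thus
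$$\Phi(v,r)=\big(v,\,(1-r)\alpha(v)+r\beta(v)\big)$$
is a homeomorphism of $G\times[0,1]$ onto $K\cap\Pi^{-1}(G)$.

Let $\varepsilon>0$ and let $V\subset G$ be open and nonempty. Each map $u(\Phi(v,\cdot))$ belongs to the space of continuous maps $[0,1]\to Y$. This space is separable, so countably many balls of radius $\varepsilon$ cover it. By Baire's theorem there are a continuous $\psi:[0,1]\to Y$ and a nonempty open $V'\subset V$ such that

$$\|u(\Phi(v,r))-\psi(r)\|\le\varepsilon,\qquad\forall r\in[0,1], \tag{3.3}$$

for a dense set of $v\in V'$.

Regard the left side of (3.3) as a function of the point $\Phi(v,r)$ of the open set $\Phi(V'\times\,]0,1[)\subset\mathbb R^n$. It is separately continuous, because $u$ is hemicontinuous and $r$ depends continuously on the point. By Lemma 2, (3.3) holds for all $v\in V'$ and $0<r<1$. By continuity in $r$, it also holds for $r=0,1$. So the oscillation of $u$ is at most $2\varepsilon$ at each point of $K\cap\Pi^{-1}(V')$.

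Since $V$ was arbitrary and $\Pi(K)\setminus G$ is nowhere dense, the set where the oscillation exceeds $2\varepsilon$ has a nowhere dense projection. Hence the discontinuity set of $u$ has a meagre projection. The edges parallel to the last axis lie on the lines $\Pi^{-1}(\Pi(b)+\delta k)$, $k\in\mathbb Z^{n-1}$. They therefore miss the discontinuity set for all $b$ outside a meagre set. The same holds for each axis and each $j$, and Baire's theorem provides $b$. □

**Proof of Theorem 1.** Identify the affine hull of $K$ with $\mathbb R^n$, and suppose that $D$ contains no solution. Together with $5^\circ$, this means that all the sets
$$S(y)=\{x\in K:f(y,x)\in\operatorname{int}C(y)\},\qquad y\in K,$$
are nonempty.

Since $f(y,\cdot)$ is a $C(y)$-function vanishing at $y$, the set $S(y)$ is convex, and $x\in S(y)$ implies $]y,x]\subset S(y)$. Also, if $x\in S(y)$ and $v\in K$, then $(1-t)x+tv\in S(y)$ for small $t>0$. Using $n+1$ affinely independent points $v$, we see that $S(y)$ has interior points in $\mathbb R^n$. Thus $S(y)$ meets every dense subset of $K$.

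*Step 1: reduction to compact $K$.* Let $(x_j)$ be dense in $K$ and put $t_j=1/(j+j|x_j|)$. The set
$$D\cup\bigcup_{j\ge1}\big((1-t_j)D+t_jx_j\big)$$
is compact, because its $j$-th piece is compact and approaches $D$ uniformly. Its convex hull $L\subset K$ is therefore compact. The affine hull of $L$ contains every $x_j$, so $\dim L=n$.

For $y\in D$, some $x_j$ lies in $S(y)$, and then $(1-t_j)y+t_jx_j\in S(y)\cap L$. For $y\in L\setminus D$, the set $S(y)$ meets $D$ by $5^\circ$. So the problem restricted to $L$ has no solution. We may thus assume that $K$ is compact, and we again let $(x_j)$ be dense in $K$.

*Step 2: a grid.* By compactness there is $\rho>0$ such that $\{C(x):x\in K,\ |x-z|\le\rho\}$ has property $(\mathrm H_n)$ for every $z\in K$. By Lemma 3, each $y\in K$ has an open neighbourhood $U_y$ and a point $w_y\in K$, both within distance $\rho/2$ of $y$, such that

$$f(z,w_y)\in C(z)+\operatorname{int}C(w_y),\qquad\forall z\in U_y. \tag{3.4}$$

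Choose $\delta>0$ so that every subset of $K$ of diameter at most $2\delta\sqrt n$ lies in some $U_y$. Take the grid given by Lemma 4 for the maps $u_j=f(\cdot,x_j)$.

In the barycentric subdivision of this grid, consider the open stars of the centres of the faces of dimensions $2,\dots,n$. Their diameters are at most $2\delta\sqrt n$, and they cover every point which is not on an edge. The stars of two distinct faces of equal dimension are disjoint. Hence a point lies in at most $n-1$ of these stars.

*Step 3: a covering.* We form pairs $(U,w)$ of two kinds.

For each of these stars $O$ which meets $K$, choose one $y$ with $O\cap K\subset U_y$. Then $(O\cap K,w_y)$ is a pair of the first kind.

For each $y\in K$ on an edge, choose $x_j\in S(y)$. Since $f(\cdot,x_j)$ is continuous at $y$, assumption $2^\circ$ gives an open neighbourhood $U$ of $y$ with

$$f(z,x_j)\in\operatorname{int}C(z),\qquad\forall z\in U. \tag{3.5}$$

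Then $(U,x_j)$ is a pair of the second kind.

Select finitely many pairs $(U_i,w_i)$ whose sets cover $K$, and let $z$ be given by Lemma 1. At most $n-1$ pairs of the first kind have $z\in U_i$, and their points $w_i$ are within distance $\rho$ of $z$. By $(\mathrm H_n)$, some $\xi\ne0$ is nonnegative on $C(z)$ and on the cones $C(w_i)$ of these pairs. By (3.4) and (3.5), $\xi(f(z,w_i))>0$ whenever $z\in U_i$. This contradicts the choice of $z$. □

We now allow $K$ to have any dimension. Case (a) below is essentially the scalar theorem of [1, 5], and is included for later use. In case (b) no half-space condition is imposed.

**Theorem 2.** Assume $1^\circ$–$5^\circ$ and one of the following:

(a) $(\mathrm M_+)$ holds and one half-space contains all the cones;

(b) $(\mathrm M_\cap)$ holds and the cones are uniformly pointed.

Then (1.1) has a solution in $D$.

**Proof.** In case (a), let every $\zeta_z$ be a fixed functional defining the half-space. In case (b), take $\zeta_z$ from Definition 4. We claim:

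$(*)$ *If $f(y,x)\in\operatorname{int}C(y)$, there are $t\in\,]0,1[$ and an open neighbourhood $U$ of $y$ such that $\zeta_z(f(z,y_t))>0$ for all $z\in U$.*

Grant this, and suppose that $D$ contains no solution. Then $(*)$ gives finitely many pairs $(U_i,w_i)$ such that the $U_i$ cover $D$ and $\zeta_z(f(z,w_i))>0$ on $U_i$. The convex hull $L$ of $D$ and the points $w_i$ is compact. For $y\in L\setminus D$, apply $(*)$ with the point $\tilde x\in D$ of $5^\circ$; the resulting $y_t$ lies in $L$. A finite subcover of $L$ now contradicts Lemma 1, with $\xi=\zeta_z$.

In case (a), $(*)$ follows from Lemma 3. Consider case (b), and put $u=h(y,x)$. By $3^\circ$ we have $a_t-a_s\in C(y)$ for $t\le s$. Consequently
$$a_s+u\in f(y,x)+C(y)\subset\operatorname{int}C(y),\qquad \kappa\|a_t-a_s\|\le\zeta_y(a_t)-\zeta_y(a_s).$$
So, as $t\downarrow0$, either $a_t$ converges or $\|a_t\|\to\infty$.

*Suppose that $a_t\to a_0$.* Then $a_0+u\in f(y,x)+C(y)\subset\operatorname{int}C(y)$. By $(\mathrm M_\cap)$ we have $a_t-b_t\in C(y_t)$. With (3.1), this gives
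$$\kappa\|a_t-b_t\|\le\zeta_{y_t}(a_t-b_t)\le\zeta_{y_t}(a_t-a_{s,t})\le\|a_t-a_{s,t}\|.$$
Letting $t\downarrow0$ and then $s\downarrow0$, we obtain $b_t\to a_0$. Fix $t$ with $r_t(y)=b_t+u\in\operatorname{int}C(y)$. By $2^\circ$, $r_t(z)\in\operatorname{int}C(z)$ for $z$ near $y$. Then (3.2) and $(\mathrm M_\cap)$ give $f(z,y_t)\in\operatorname{int}C(z)$, and $(*)$ follows.

*Suppose that $\|a_t\|\to\infty$.* For fixed $s$ and small $t$, assumption $2^\circ$ gives $a_{s,t}+u\in C(y_t)$. Hence, by (3.1),
$$\liminf_{t\downarrow0}\zeta_{y_t}(b_t+u)\ge\kappa\|a_s+u\|.$$
As $s$ is arbitrary, $\zeta_{y_t}(b_t)\to+\infty$. Put $M=1+\|g(x,y)\|+\|u\|$, and fix $t$ with $\zeta_{y_t}(b_t)>3M/\kappa$. Define
$$d(z)=\frac{g(z,y_t)}t,\qquad v(z)=-g(x,z)-\frac{1-t}t\,g(y,z),\qquad v'(z)=h(z,x)+\frac{1-t}t\,h(z,y).$$
For $z$ near $y$ we have $\|v(z)\|,\|v'(z)\|\le M$. Since $g(z,y_t)+g(y_t,z)\in C(y_t)$, we also have, for $z$ near $y$,
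$$\|d(z)\|\ge\zeta_{y_t}(d(z))\ge\zeta_{y_t}\big(-g(y_t,z)/t\big)>3M/\kappa .$$
By $3^\circ$, and by $(\mathrm M_\cap)$ for the pairs $(z,x)$ and $(z,y)$, we have $d(z)-v(z)\in C(z)$. By $4^\circ$, $h(z,y_t)/t-v'(z)\in C(z)$. Therefore
$$\zeta_z(f(z,y_t))/t\ \ge\ \kappa\|d(z)-v(z)\|-2M\ \ge\ \kappa\|d(z)\|-3M\ >\ 0 .$$
This proves $(*)$. □

**Remark 2.** In [1], hemicontinuity is used only in the weaker form $g(y_t,x)\to g(y,x)$ as $t\downarrow0$, for all $x,y\in K$. This is enough for (3.1), so Theorem 2 holds under the weaker form. So does Theorem 1 if $(\mathrm H_n)$ is replaced by $(\mathrm H_{n+2})$: omit Lemma 4 and use the stars of the faces of all dimensions $0,\dots,n$. We do not know whether $(\mathrm H_n)$ suffices under the weaker form. The examples below satisfy both forms.

## 4. PROBLEMS WITHOUT SOLUTIONS

In this section $n\ge2$, $K=D=B$ is the closed Euclidean unit ball of $\mathbb R^n$, and $h=0$. Subscripts on points of $\mathbb R^n$ now denote coordinates. Each of the two examples satisfies all the hypotheses of [1, Theorem 2] except one: $(\mathrm M_\cap)$ in the first, and the $P$-function property of $g(z,\cdot)$ in the second.

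**Theorem 3.** Let $P,C_1,\dots,C_n\subset Y$ be closed, pointed, convex cones with $\operatorname{int}P\neq\emptyset$ and $P\subset C_j$ for all $j$. Assume that no half-space contains all of $C_1,\dots,C_n$. Then there are a map $C:B\to\{P,C_1,\dots,C_n\}$ satisfying $2^\circ$, a vector $e\in\operatorname{int}P$, and a bounded hemicontinuous $T:B\to L(\mathbb R^n,Y)$, such that

$$\langle T(z)-T(x),x-z\rangle-\tfrac12|x-z|^2e\in C(z)\qquad\text{whenever }|z|\le|x|\le1, \tag{4.1}$$

and the VVI (1.2) has no solution.

Condition (4.1) is a strong form of $(\mathrm M_\cup)$.

**Theorem 4.** Let $Y=\mathbb R^n$ and $P=\mathbb R^n_+$. There are $C$ and $g$ on $B$ satisfying $1^\circ$–$3^\circ$, with $\bigcap_xC(x)=P$, such that:

(i) $g(z,x)+g(x,z)\in P$ for all $x,z\in B$;

(ii) the sum of any $n-1$ of the cones $C(x)$ is pointed and lies in a half-space;

(iii) problem (1.1) has no solution.

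Both constructions use the following function. Hemicontinuous extensions of discontinuous functions on a sphere are known to exist in great generality [4, Corollary 1.8]. We need an extension which also satisfies the inequality (4.2).

**Lemma 5.** There is a hemicontinuous $\ell:B\to[1,n]$, continuous on the open ball, with the following properties. If $|y|=1$, then $\ell(y)$ is the least index $j$ such that $y_j=\max_ky_k$. Moreover,

$$\big(\ell(z)-\ell(x)\big)\big(|x|^2-|z|^2\big)\le\tfrac12|x-z|^2,\qquad\forall x,z\in B. \tag{4.2}$$

**Proof.** For $i=1,\dots,n-1$ put
$$\sigma(x)=1-|x|^2,\qquad d_i(x)=\frac1{3n}\Big(\max_{k\le n}x_k-\max_{k\le i}x_k\Big),\qquad \ell_i=\frac{d_i^2}{d_i^2+\sigma},$$
with $0/0=0$, and let $\ell=1+\sum_i\ell_i$. On the sphere, $\ell_i(y)=1$ if the first maximal coordinate of $y$ has index greater than $i$, and $\ell_i(y)=0$ otherwise. This gives the stated boundary values.

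The function $d_i$ is Lipschitz with constant $2/(3n)$. Thus $\ell_i$ is continuous except possibly at points $y$ with $d_i(y)=\sigma(y)=0$. Let $y$ be such a point, let $x\in B\setminus\{y\}$, and put $w=y+t(x-y)$ with $0<t<1$. Then $\sigma(w)\ge t(1-t)|x-y|^2$ and $d_i(w)\le t|x-y|$. So $\ell_i(w)\le t/(1-t)\to0$ as $t\downarrow0$, and $\ell_i$ is hemicontinuous.

Write $p=d_i(z)$, $q=d_i(x)$, $a=\sigma(z)$, $b=\sigma(x)$. If $p^2+a$ and $q^2+b$ are positive, then
$$\big(\ell_i(z)-\ell_i(x)\big)(a-b)=\frac{(p-q)^2ab-(pb-qa)^2}{(p^2+a)(q^2+b)}\le(p-q)^2 .$$
If $q=b=0$, the left side equals $\ell_i(z)\,a\le p^2$, so the same bound holds. The case $p=a=0$ is symmetric. Now $a-b=|x|^2-|z|^2$ and $(n-1)\cdot4/(9n^2)\le1/2$, so summation over $i$ gives (4.2). □

The sets
$$R_j=\{x:\ |x|<1,\ |\ell(x)-j|<\tfrac12\},\qquad j=1,\dots,n,$$
are open and pairwise disjoint.

**Proof of Theorem 3.** Choose $e\in\operatorname{int}P$ so that $e+v\in P$ whenever $\|v\|\le1$. Since $P$ is pointed, $\|e\|\ge1$. The convex cone $C_1+\dots+C_n$ has interior points and lies in no half-space, so it equals $Y$. Writing $-2ne$ as an element of this sum, we find vectors $c_j$ with
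$$c_1+\dots+c_n=0,\qquad c_j-2e\in C_j .$$

*Step 1: a path in $Y$.* Put $\Lambda=\|e\|+\max_j\|c_j\|$ and $\delta=1/(4\Lambda)$. Define $\Gamma:[1,n+\frac12]\to Y$ at the nodes by
$$\Gamma(j)=\delta^j(e-c_j),\qquad\Gamma(j+\tfrac12)=-\delta^je,\qquad j=1,\dots,n,$$
and affinely between consecutive nodes. Then $\|\Gamma\|\le1/4$, and $\Gamma$ is $1$-Lipschitz. Let $Q(\lambda)=C_j$ if $|\lambda-j|<1/2$, and let $Q(j+\frac12)=P$. We claim that

$$-\Gamma(\lambda)\in Q(\lambda),\qquad\Gamma(\mu)-\Gamma(\lambda)\in Q(\lambda)\quad\text{for }\mu\ge\lambda. \tag{4.3}$$

The first inclusion is clear at the nodes. If $\mu$ is a node beyond $j+\frac12$, then $\|\Gamma(\mu)\|\le\delta^{j+1}\Lambda\le\delta^j$, and so
$$\Gamma(\mu)-\Gamma(j+\tfrac12)=\delta^je+\Gamma(\mu)\in P.$$
Also $\Gamma(j+\frac12)-\Gamma(j)=\delta^j(c_j-2e)\in C_j$. By convexity, (4.3) holds for every node $\lambda$ and every $\mu\ge\lambda$.

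Now let $\lambda$ lie strictly between consecutive nodes $\lambda'<\lambda''$. Then $Q(\lambda)$ contains both $Q(\lambda')$ and $Q(\lambda'')$, which gives the first inclusion. The vector $\Gamma(\mu)-\Gamma(\lambda)$ is a nonnegative multiple of $\Gamma(\lambda'')-\Gamma(\lambda')$, plus $\Gamma(\mu)-\Gamma(\lambda'')$ when $\mu\ge\lambda''$. This gives the second.

*Step 2: the data.* Let $C(x)=C_j$ on $R_j$, and $C(x)=P$ elsewhere. Thus $C(x)=Q(\ell(x))$ for $|x|<1$. The graph of $\operatorname{int}C$ is the union of $B\times\operatorname{int}P$ and the sets $R_j\times\operatorname{int}C_j$, so $2^\circ$ holds.

Choose $\varepsilon>0$ with $\varepsilon^2\sum_j\|c_j\|^2\le\delta^n$, and put
$$a(x)=e+\Gamma(\ell(x)),\qquad\langle T(x),v\rangle=\sum_{j=1}^nv_j\Big(\frac e{\sqrt n}-\varepsilon c_j\Big)-(x\cdot v)\,a(x).$$
By Lemma 5, $T$ is bounded and hemicontinuous.

*Step 3: monotonicity.* Expansion gives
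$$2\langle T(z)-T(x),x-z\rangle=|x-z|^2\big(a(x)+a(z)\big)+\big(|x|^2-|z|^2\big)\big(a(x)-a(z)\big).$$
So twice the vector in (4.1) equals $|x-z|^2(e+v)+w$, where
$$v=\Gamma(\ell(x))+\Gamma(\ell(z)),\qquad w=\big(|x|^2-|z|^2\big)\big(\Gamma(\ell(x))-\Gamma(\ell(z))\big).$$
Note that $\|v\|\le1/2$. Let $|z|\le|x|$. If $|z|<|x|$ and $\ell(z)\le\ell(x)$, then $w\in C(z)$ by (4.3), while $e+v\in P$. In the remaining cases, (4.2) and the Lipschitz property give $\|w\|\le\frac12|x-z|^2$, and the whole vector lies in $P$ by the choice of $e$. This proves (4.1).

*Step 4: there is no solution.* Suppose that $y$ solves (1.2). Separating the convex set $\langle T(y),B-y\rangle$ from $\operatorname{int}C(y)$, we find $\xi\in C(y)^*$ with $\xi(e)=1$ and $\xi(\langle T(y),x-y\rangle)\le0$ for all $x\in B$. The choice of $e$ gives $\|\xi\|\le1$.

Put $\alpha=\xi(a(y))\ge3/4$, and define $p\in\mathbb R^n$ by $p_j=n^{-1/2}-\varepsilon\,\xi(c_j)$. Then $(p-\alpha y)\cdot(x-y)\le0$ for all $x\in B$, that is,
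$$p=(\alpha+\mu)y,\qquad\mu\ge0,\qquad\mu=0\ \text{ if }|y|<1.$$
Since $\sum_jc_j=0$, we have $|p|^2=1+\varepsilon^2\sum_j\xi(c_j)^2$. Hence

$$1\le|p|^2\le1+\delta^n. \tag{4.4}$$

If $|y|<1$, the first inclusion in (4.3) gives $\alpha\le1$. Then $|p|=\alpha|y|<1$, contrary to (4.4).

If $|y|=1$, let $j=\ell(y)$. As $p$ is a positive multiple of $y$, the coordinate $p_j$ is maximal. So $\xi(c_j)=\min_i\xi(c_i)\le0$, and
$$|p|\ge\alpha=1+\delta^j\big(1-\xi(c_j)\big)\ge1+\delta^n.$$
This again contradicts (4.4). □

**Proof of Theorem 4.** Let $e_1,\dots,e_n$ be the unit vectors, let $\mathbf 1$ be their sum, and keep $\sigma(x)=1-|x|^2$. For $a,b\ge0$ put $q(a,b)=(a-b)^2/(a+b)$, with $q(0,0)=0$. This function is continuous and nonnegative. Define
$$\phi_j(x)=nx_j-\tfrac12|x|^2,\qquad\tau_j(z)=\max\{0,\,1-2|\ell(z)-j|\},$$
$$g_j(z,x)=\phi_j(x)-\phi_j(z)+n^2\tau_j(z)\,q(\sigma(x),\sigma(z)),\qquad j=1,\dots,n.$$
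The map $g=(g_1,\dots,g_n)$ vanishes on the diagonal, is continuous in $x$, is hemicontinuous in $z$, and satisfies (i).

*The cones.* Put $\eta(z)=\sigma(z)/(38n^2)$. Let
$$C(z)=P+\mathbb R_+\big(\eta(z)\mathbf 1-e_j\big)\quad\text{for }z\in R_j,$$
and $C(z)=P$ elsewhere. These cones are polyhedral, and their intersection is $P$. For $z\in R_j$ we have $\operatorname{int}C(z)=\operatorname{int}P+\mathbb R_+(\eta(z)\mathbf 1-e_j)$. Since $R_j$ is open and $\eta$ is continuous, $2^\circ$ follows.

Given $n-1$ points of $B$, some $R_k$ contains none of them. For small $\theta>0$, the functional $e_k+\theta\mathbf 1$ is positive on all the generators of their cones. This proves (ii) and $1^\circ$.

*Convexity.* If $|z|=1$, then $q(\sigma(x),0)=\sigma(x)$, so each $g_j(z,\cdot)$ is concave. The same conclusion holds if $|z|<1$ and $z$ lies in no $R_j$, since then every $\tau_j(z)$ vanishes.

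Let $z\in R_j$ and $b=\sigma(z)\in\,]0,1]$. From $q(a,b)=a-3b+4b^2/(a+b)$, the partial derivatives in $a\ge0$ satisfy $q_a\ge-3$ and $0\le q_{aa}\le8/b$. So the Hessian of $x\mapsto q(\sigma(x),b)$ on $B$ satisfies
$$4q_{aa}\,xx^{\mathsf T}-2q_aI\ \preceq\ (32/b+6)I\ \preceq\ (38/b)I .$$
Any $\xi\in C(z)^*$ with $\sum_i\xi_i=1$ has $\xi\ge0$ and $\xi_j\le\eta(z)$. Also $\tau_i(z)=0$ for $i\ne j$. Hence the Hessian of $\xi\cdot g(z,\cdot)$ is at most $(-1+38n^2\eta(z)/b)I=0$. Thus $g(z,\cdot)$ is a $C(z)$-function, and $3^\circ$ holds.

*There is no solution.* Suppose that $y$ solves (1.1). The set $g(y,B)-C(y)$ is convex and misses $\operatorname{int}C(y)$. By separation, there is $\xi\ge0$ with $\sum_i\xi_i=1$ such that $y$ maximizes $\xi\cdot g(y,\cdot)$ on $B$.

If $|y|<1$, the gradient of this function at $y$ is $n\xi-y$, because $q_a(b,b)=0$. It cannot vanish, since $|n\xi|\ge\sqrt n$.

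If $|y|=1$, let $j=\ell(y)$. Up to a constant, $\xi\cdot g(y,x)=n\,\xi\cdot x-(\frac12+n^2\xi_j)|x|^2$. Hence
$$n\xi=(1+2n^2\xi_j+\mu)\,y\qquad\text{for some }\mu\ge0.$$
So $\xi_j$ is a maximal coordinate of $\xi$, and $\xi_j\ge1/n$. Taking norms gives $n\ge|n\xi|\ge1+2n$, which is absurd. □

**Remark 3.** In Theorem 4 the point $e_1$ maximizes $\phi_1$ on $B$, so $-g(x,e_1)\notin\operatorname{int}C(e_1)$ for all $x\in B$. Thus the dual problem of [1, Lemma 3] is still solvable. What fails without the $P$-function property is the passage from the dual to the primal problem in [1, Lemma 4]. By Theorem 2(b), no example of this kind has uniformly pointed cones.

## 5. STRONGLY NONLINEAR VECTOR VARIATIONAL INEQUALITIES

We can now characterize the families of cones, among those with a smallest member, for which the intersection in Theorems 2 and 3 of [1] can be enlarged.

**Corollary 1.** Let $\mathcal C$ be a family of closed, pointed, convex cones in $Y$ having a smallest member $P$, with $\operatorname{int}P\ne\emptyset$. For each $n\ge1$, the following statements are equivalent:

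(1) $\mathcal C$ has property $(\mathrm H_n)$.

(2) Every VEP with $\dim K\le n$ and cones in $\mathcal C$ which satisfies $1^\circ$–$5^\circ$ and $(\mathrm M_+)$ has a solution.

(3) Every SNVVI on the closed unit ball of $\mathbb R^n$ with cones in $\mathcal C$ has a solution, provided that $2^\circ$ and $(\mathrm M_\cup)$ hold, $T$ is hemicontinuous and $A$ is continuous.

(4) Statement (3) holds for $A=0$ and bounded $T$.

These statements hold for all $n$ if and only if one half-space contains every member of $\mathcal C$. If $\dim Y=m<\infty$, this already follows from $(\mathrm H_m)$.

**Proof.** Theorem 1 gives (1) ⇒ (2), the case of a single point being trivial. The implications (2) ⇒ (3) ⇒ (4) are specializations. Property $(\mathrm H_1)$ always holds, and for $n\ge2$ Theorem 3 gives (4) ⇒ (1).

Fix $e\in\operatorname{int}P$. The sets $\{\xi\in Q^*:\xi(e)=1\}$, $Q\in\mathcal C$, are convex and weak\* compact, and $(\mathrm H_n)$ says that any $n$ of them meet. If this holds for all $n$, they have a common point by compactness. If $\dim Y=m$, they lie in an affine space of dimension $m-1$, and Helly's theorem applies. □

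So $(\mathrm M_\cup)$ gives existence in all dimensions only when a single functional reduces the problem to a scalar monotone one. Under $(\mathrm M_\cap)$, by contrast, two of the cones may add up to the whole of $Y$.

**Remark 4.** Let $\dim K=n\ge2$, $Y=\mathbb R^m$ with $m\ge2$, and $k=\min\{n,m\}$. Under $1^\circ$–$5^\circ$, $(\mathrm M_+)$ and $\operatorname{int}\bigcap_xC(x)\ne\emptyset$, property $(\mathrm H_k)$ ensures a solution. This follows from Theorem 1 if $k=n$, and from Helly's theorem and Theorem 2(a) if $k=m$.

The number $k$ cannot be lowered, even for finitely many polyhedral cones. Split $\{1,\dots,m\}$ into $k$ nonempty blocks $I_1,\dots,I_k$. Let $C_j$ be generated by $P=\mathbb R^m_+$ and the vectors $\frac1{2m}\mathbf 1-e_i$, $i\in I_j$. For $i\in I_j$ and small $\theta>0$, the functional $e_i+\theta\mathbf 1$ is positive on the generators of all the cones other than $C_j$. So the cones are pointed, and $\{P,C_1,\dots,C_k\}$ has property $(\mathrm H_{k-1})$. A functional $\xi$ which is nonnegative on all $k$ cones satisfies $\xi\ge0$ and $\sum_i\xi_i\le\frac12\sum_i\xi_i$, so $\xi=0$. Corollary 1 now gives a VVI on the $n$-dimensional ball without solutions.

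Finally, the right angle is the critical size for the individual cones.

**Corollary 2.** Let $Y$ be a Euclidean space, and call the largest angle between two nonzero vectors of a closed cone its *opening*.

(i) Assume $1^\circ$–$5^\circ$, $(\mathrm M_+)$ and $\operatorname{int}\bigcap_xC(x)\neq\emptyset$. If every $C(x)$ has opening at most $\pi/2$, then (1.1) has a solution.

(ii) For every $\omega>\pi/2$ there is a VVI on the closed disc, with $Y=\mathbb R^2$, which satisfies $1^\circ$–$5^\circ$, $(\mathrm M_\cup)$ and $\operatorname{int}\bigcap_xC(x)\neq\emptyset$, uses three cones of opening less than $\omega$, and has no solution.

**Proof.** (i) A nonzero vector of $\bigcap_xC(x)$ has a nonnegative scalar product with every vector of every $C(x)$. So Theorem 2(a) applies.

(ii) Take $\beta>0$ with $\pi/2+2\beta<\min\{\omega,\pi\}$. Let $P$, $C_1$, $C_2$ be the sectors with polar angles in $[-\beta,\beta]$, $[-\beta,\pi/2+\beta]$ and $[-\pi/2-\beta,\beta]$, respectively. No half-plane contains $C_1\cup C_2$, so Theorem 3 applies with $n=2$. □
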